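# EMPIRICAL NTK RANK AT INITIALIZATION: A TRANSITION AT DATA DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The empirical neural tangent kernel (NTK) of a ReLU network is often singular at initialization, even when parameters outnumber data points. We study when this happens for He-initialized networks with Gaussian biases and a fixed number $L\ge2$ of hidden layers of width $n\to\infty$. The $m$ inputs are drawn independently from a fixed, compactly supported distribution of intrinsic dimension $k$ in $\mathbb R^{n_0}$ that gives no mass to hyperplanes. For $k\le2$, the invertibility threshold is $m\asymp n^{k(n_0+1)/(n_0+2)}$, polynomially below the parameter count. For $k\ge3$, the kernel remains invertible up to a constant fraction of the parameter count, with no logarithmic loss. For two hidden layers and a bounded density on $\mathbb R^k$ or $S^k$, with $k\ge3$, we find the sharp threshold and the limiting rank at every ratio $m/n^2$. Both are determined by the probability that two random bent hyperplanes cross inside a given part of the data domain.

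## 1 INTRODUCTION

Many convergence proofs for gradient descent begin by showing that the NTK of Jacot et al. (2018) is invertible on the training set. It is tempting to expect this whenever there are more parameters than data points. The experiments of Anonymous (n.d.) contradict that expectation: on univariate and bivariate data, deep ReLU networks start with an empirical NTK whose rank is far below both numbers. We have two goals:

(1) Decide whether the deficiency survives at large width, and for which data.

(2) Identify the obstruction, and prove that the kernel is invertible in its absence.

That paper proposes two sources of deficiency: linear regions that contain too many data points, and neurons whose activation status never changes on the data. Both give upper bounds on the rank. Our main task is to prove lower bounds.

For fixed depth, fixed input dimension and random data as in Section 3, we prove:

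- *In intrinsic dimensions one and two, crowded linear regions set the threshold.* It has order $n^{2/3}$ on an interval and $n^{3/2}$ on a square, although the network has order $n^2$ parameters. See Theorem 1(i).

- *From intrinsic dimension three on, overparameterization by a constant factor suffices.* Width $C\sqrt m$ gives an invertible kernel with high probability. See Theorem 1(ii).

- *For two hidden layers, crossings determine the rank.* For bounded densities on $\mathbb R^k$ or $S^k$ with $k\ge3$, a region of input space accommodates, to leading order, one data point for each pair of first- and second-layer bent hyperplanes that cross in it. The kernel becomes singular when some region exceeds this allowance. See Theorem 2.

## 2 RELATED WORK

**Invertibility of the NTK at finite width:** Nguyen et al. (2021) treat deep ReLU networks with one layer of width about $m$, and Montanari & Zhong (2022) treat shallow networks. Both need the input dimension to grow. Bombari et al. (2022) reach $m\log^8m=o(n^2)$ for deep networks, with smooth activations and input dimension at least of order $\sqrt m$. In fixed dimension, Karhadkar et al. (2024) handle deep ReLU networks on $\delta$-separated data, with a first layer of width about $m\delta^{-4}$. These papers bound the smallest eigenvalue, whereas we study the exact rank. Karhadkar et al. (2023) also study the rank, and use the device of adding neurons one at a time, which we follow.

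**Functional dimension:** The rank of the parameter Jacobian is studied by Grigsby et al. (2022) and Bona-Pellissier et al. (2024). Intersections of bent hyperplanes are central to the identifiability results of Rolnick & Kording (2020) and Grigsby et al. (2023), where inputs can be chosen freely. Our inputs are random, and there may be only as many of them as the rank.

**Methods:** Lemma A.3 is a version of the radial isotropic position of Barthe (1998) and Forster (2002). Barak et al. (2011) used a related rescaling to prove rank bounds. Proposition C.2 resembles cavity arguments for random matrices (Coja-Oghlan et al., 2020), and Lemma D.3 is a continuous form of matrix scaling (Sinkhorn, 1964).

## 3 BACKGROUND AND NOTATION

### 3.1 RANDOM FULLY-CONNECTED RELU NETWORKS

We use the architecture $(n_0,n,\dots,n\,|\,1)$, with $L\ge2$ hidden layers and activation $\sigma(t)=\max\{0,t\}$. It has $D=(L-1)n^2+O(n)$ parameters. As in Anonymous (n.d.), all weights and biases are independent $\mathcal N(0,2/\text{fan-in})$ variables.

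Let $F_{(\ell)}$ be the output of layer $\ell$, and let $z_{\ell,i}$ be the pre-activation of its $i$th neuron. The zero set of $z_{\ell,i}$ is its *bent hyperplane*. We fix $n_0$ and $L$ and let $n\to\infty$.

### 3.2 THE DATA

The batch $X$ consists of $m$ independent draws, independent of the network, from a fixed distribution $\mu$ with compact support $K\subset\mathbb R^{n_0}$.

**Assumption 3.1.** *Every affine hyperplane has $\mu$-measure zero. For some integer $k\ge1$, every ball of radius $t$ has measure at most $Ct^k$.*

We say that $\mu$ *has dimension $k$* if, in addition, every ball of radius $t\le1$ centered in $K$ has measure at least $ct^k$. Put
$$s=n_0+1,\qquad m_*=n^{ks/(s+1)}.$$

Constants $c,C>0$ do not depend on $n$. An event holds *with high probability* (w.h.p.) if it fails with probability $o(1)$. It holds *with overwhelming probability* (w.o.p.) if its failure probability is eventually below every power of $1/n$.

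### 3.3 BATCH FUNCTIONAL DIMENSION AND THE EMPIRICAL NTK

Let $\mathbf JE_X$ be the $m\times D$ Jacobian of the outputs on $X$ with respect to the parameters. It exists almost surely. The empirical NTK is $(\mathbf JE_X)(\mathbf JE_X)^T$. Its rank equals that of $\mathbf JE_X$, the *batch functional dimension*.

## 4 BENT HYPERPLANES AND THE RANK AT INITIALIZATION

### 4.1 DATA DIMENSION DETERMINES THE ORDER OF THE THRESHOLD

**Theorem 1.** *Let $L\ge2$, and let $\mu$ satisfy Assumption 3.1 and have dimension $k$.*

*(i) If $k\le2$, the empirical NTK is w.h.p. invertible when $m/m_*\to0$, and w.h.p. singular when $m/m_*\to\infty$.*

*(ii) If $k\ge3$, there is $c=c(\mu,L)>0$ such that it is w.h.p. invertible when $m\le cn^2$. It is singular when $m>D$.*

### 4.2 CROSSINGS DETERMINE THE RANK FOR TWO HIDDEN LAYERS

Let $Z_1$ have the law of a first-layer pre-activation. Let $Z_2$ be an independent, continuous, centered Gaussian field with covariance $2\,\mathbb E[\sigma(Z_1(x))\sigma(Z_1(y))]$. This is the wide limit of a second-layer pre-activation. For compact $A\subseteq K$, let
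$$p(A)=\mathbb P(Z_1\text{ and }Z_2\text{ have a common zero in }A),$$
and define
$$R(\alpha)=\inf_A\{p(A)+\alpha\,\mu(K\setminus A)\},\qquad \alpha_*=\inf_{\mu(A)>0}\frac{p(A)}{\mu(A)}.$$
Thus $R(\alpha)=\alpha$ exactly when $\alpha\le\alpha_*$.

**Theorem 2.** *Let $L=2$ and $k\ge3$. Suppose that $\mu$ has a bounded, compactly supported density on $\mathbb R^k$ (with $n_0=k$) or on the unit sphere $S^k$ (with $n_0=k+1$). Then $0<\alpha_*<1$. If $m/n^2\to\alpha\in(0,\infty)$, then*
$$n^{-2}\operatorname{rank}(\mathbf JE_X)\to R(\alpha)\quad\text{in probability.}$$
*The empirical NTK is w.h.p. invertible if $\alpha<\alpha_*$, and w.h.p. singular if $\alpha>\alpha_*$.*

*Remark* 4.1. For uniform data on $S^k$, a random rotation of a common zero shows that $p(A)\ge\mu(A)p(S^k)$. The rank is therefore $\min\{m,\ p(S^k)n^2\}+o(n^2)$.

*Remark* 4.2. In Theorem 2, a weight contributes to the leading term only if the bent hyperplanes of its two neurons meet in $K$. A neuron of fixed activation status is the special case in which one of them misses $K$ altogether.

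The idea of the proofs is to add the neurons of the last hidden layer one at a time and follow the linear dependencies among the data. Varying the bias of a new neuron shows that it removes about as many dependencies as the previous layer has rank on the dependent points near its bent hyperplane (Appendix A). That rank is in turn bounded below by a count of crossings. Comparing the effect of adding neurons with that of deleting points brings the corank below $n^2/\log^{10}n$ (Appendices C and D). A separate argument removes the remaining dependencies (Appendix B).

## 5 CONCLUSIONS

For wide ReLU networks with at least two hidden layers, parameter counting predicts the order of the invertibility threshold exactly when the data have intrinsic dimension at least three. The synthetic experiments of Anonymous (n.d.) lie on the other side of this transition. Our results are asymptotic in the width and give no lower bound on the nonzero eigenvalues. We have not determined the sharp constant for three or more hidden layers.

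## A DEPENDENCIES AND BIAS SWEEPS

In the lower bounds, $m=O(n^2)$ and all relevant random variables are polynomially bounded. We may therefore assume w.o.p. events inside expectations.

Let $h_j=\sigma(z_{L-1,j})$, and let $V\subseteq\mathbb R^X$ be the span of $h_1,\dots,h_n$. Write $\operatorname{rk}(G)=\dim V|_G$ for $G\subseteq X$. Put $S_i=\{x\in X:z_{L,i}(x)>0\}$. The Jacobian column of the weight from $h_j$ to neuron $i$ of layer $L$ is a nonzero multiple of $\mathbf 1_{S_i}h_j$. Define
$$\Gamma_i=\Big\{\omega\in\mathbb R^X:\ \sum_{x\in S_{i'}}\omega_xv(x)=0\ \text{ for all }i'\le i,\ v\in V\Big\}.$$
The kernel is invertible if $\Gamma_n=0$.

For a subspace $\Gamma\subseteq\mathbb R^X$, let $r(\Gamma,S)$ be the rank of the form $\sum_{x\in S}\omega_xv(x)$ on $\Gamma\times V$. Then
$$\dim\Gamma_i-\dim\Gamma_{i+1}\ge r(\Gamma',S_{i+1})\quad\text{for every }\Gamma'\subseteq\Gamma_i.\tag{1}$$
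We write $\mathrm{Sl}(z,w)=\{x:-w<z(x)\le0\}$ for a *slab* along a bent hyperplane.

**Lemma A.1.** *Fix $x\ne y$ in $K$ and $\ell\le L$. Except with probability $e^{-cn}$ over the earlier layers, a neuron $z$ of layer $\ell$ satisfies the following, conditionally on those layers:*
$$c\le\operatorname{Var}z(x)\le C,\qquad \operatorname{Var}(z(x)-z(y))\le C|x-y|^2,$$
*and $(z(x),z(y))$ has density at most $C/|x-y|$. In particular, these bounds hold w.o.p. for all pairs in $X$.*

*Proof.* Put $\varphi_0(x)=\sqrt{2/n_0}\,(x,1)$ and $\varphi_\ell(x)=\sqrt{2/n}\,(F_{(\ell)}(x),1)$. Then $z=\langle\xi,\varphi_{\ell-1}\rangle$ with $\xi$ standard Gaussian. It suffices to prove
$$c\le|\varphi_\ell(x)|\le C,\quad|\varphi_\ell(x)-\varphi_\ell(y)|\le C|x-y|,\quad|\varphi_\ell(x)\wedge\varphi_\ell(y)|\ge c|x-y|.$$
These hold for $\ell=0$. The upper bounds propagate because $\sigma$ is 1-Lipschitz and the standard Gaussian matrix of a layer has norm $O(\sqrt n)$, except with probability $e^{-cn}$.

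For the lower bounds, work in the plane spanned by $\varphi_{\ell-1}(x)$ and $\varphi_{\ell-1}(y)$. Their angle is bounded away from $\pi$, by compactness when $\ell=1$ and by nonnegativity when $\ell>1$. The vectors positive on both therefore form a wedge of opening at least $c$. Fix two separated narrow subwedges. Except with probability $e^{-cn}$, each contains $cn$ projections of the vectors $\xi$ of length at least one. On these coordinates, the layer acts on both feature vectors by a single linear map with singular values at least $c$. ∎

Every bias $b$ has standard deviation $\varsigma\ge\sqrt{2/n}$. We use two consequences:

- Shifting $b$ by $t$ changes its law by at most $|t|\sqrt n$ in total variation.
- W.o.p. $|b|\le\varsigma\log n$. On this range, a shift by $O(n^{-2/3})$ changes its density by a factor $1+o(1)$.

Call a subspace $\Gamma'$ with support $Y$ *$\lambda$-spread* if $\dim\Gamma'|_G\ge\lambda|G|$ for all $G\subseteq Y$.

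**Lemma A.2.** *Let $\Gamma\subseteq\mathbb R^X$ be a subspace.*

*(a) For $0<\lambda<1$, there is a $\lambda$-spread $\Gamma'\subseteq\Gamma$ whose support $Y$ satisfies $\dim\Gamma'-\lambda|Y|\ge\dim\Gamma-\lambda|X|$.*

*(b) If $\Gamma\ne0$ and $|X|\le n^3$, there is $\Gamma'\subseteq\Gamma$, with support $Y$ and $\dim\Gamma'\ge e^{-3}\dim\Gamma$, that is $\lambda$-spread for $\lambda=\dim\Gamma'/(|Y|\log n)$.*

*Proof.* For (a), maximize $\dim\Gamma'-\lambda|Y|$. For (b), maximize $\dim\Gamma'/|Y|^{\epsilon}$ over nonzero subspaces, with $\epsilon=1/\log n$. Compare the maximizer with $\Gamma$, and with its own subspace of vectors vanishing on $G$. In (b), use $(1-t)^\epsilon\le1-\epsilon t$. ∎

**Lemma A.3.** *If $\Gamma'$ is $\lambda$-spread with support $Y$, there are numbers $a_{xy}\in[0,1]$, for $x,y\in Y$, with $a_{xx}=1$ and $\sum_ya_{xy}\le4/\lambda$, such that for all $G\subseteq Y$,*
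$$\dim\Gamma'|_G\ \ge\ \sum_{x\in G}\Big(\sum_{y\in G}a_{xy}\Big)^{-1}\ \ge\ |G|-\sum_{x\ne y\in G}a_{xy}.$$

*Proof.* Let $e_y$ be evaluation at $y$, written in a basis of $\Gamma'$, and let $N=\lceil1/\lambda\rceil$. A family in which every subset has size at most $N$ times its rank splits into $N$ independent sets (Edmonds, 1965). This applies to $(e_y)_{y\in Y}$. On matrices $0\prec Q\preceq I$, maximize
$$\log\det Q-\frac1{2N}\sum_y\log(e_y^TQe_y).$$
By Hadamard's inequality and interlacing, the product of $e_y^TQe_y$ over an independent set is at least a fixed positive multiple of $\det Q$. The objective is thus at most $\frac12\log\det Q$ plus a constant, so a maximizer exists.

Let $\hat e_y$ be the unit vector along $Q^{1/2}e_y$. Differentiating along $Q^{1/2}(I-tvv^T)Q^{1/2}$, for $t\ge0$ and a unit vector $v$, gives $\sum_y\langle v,\hat e_y\rangle^2\le2N\le4/\lambda$. Set $a_{xy}=\langle\hat e_x,\hat e_y\rangle^2$.

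Let $H$ be the Gram matrix of $(\hat e_x)_{x\in G}$, and let $\Pi$ project orthogonally onto its range. Cauchy–Schwarz gives $1=((\Pi H)_{xx})^2\le\Pi_{xx}\sum_{y\in G}a_{xy}$. Sum the resulting bounds on $\Pi_{xx}$, and use $1/(1+t)\ge1-t$. ∎

**Lemma A.4** (Sweep). *Let $\Gamma'$ have support $Y$, and let $S^0\subseteq\dots\subseteq S^J\subseteq X$. Put $G_a=Y\cap(S^a\setminus S^{a-1})$ and $G=\bigcup_aG_a$. Then*
$$\sum_{a=0}^Jr(\Gamma',S^a)\ \ge\ \sum_{a=1}^J\operatorname{rk}(G_a)-\big(|G|-\dim\Gamma'|_G\big).$$

*Proof.* Let $M_a:V\to(\Gamma')^*$ be the map given by the form for $S^a$, and let $N_a=\ker M_a$. Then $r(\Gamma',S^a)\ge\operatorname{rk}(G_a)-\dim N_a|_{G_a}$.

Let $E\subseteq\mathbb R^G$ be spanned by the functions $\mathbf 1_{S^a\setminus S^0}v$ with $1\le a\le J$ and $v\in N_a$. By triangularity, $\dim E\ge\sum_a\dim N_a|_{G_a}$.

The natural map $\mathbb R^G\to(\Gamma')^*$ sends such a function to $M_av-M_0v=-M_0v$. Its kernel has dimension $|G|-\dim\Gamma'|_G$. Hence $\dim E\le r(\Gamma',S^0)+|G|-\dim\Gamma'|_G$. Combine the three inequalities. ∎

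## B REMOVING THE LAST DEPENDENCIES

In Lemma B.1 and Proposition B.2, we suppose that Assumption 3.1 holds, $m=o(m_*)$ and $m=O(n^2)$. If $k\ge3$, then $s\ge4$, so $m=O(n^2)$ already implies $m=o(m_*)$. Adding points if necessary, we take $m\to\infty$.

Call $y\in X\setminus\{x\}$ *distant from $x$* if it is not among the $s$ nearest neighbors of $x$ in $X$. Write $\sum'$ for a sum over such $y$. A set $G\subseteq X$ is *light* if $\sum'_{y\in G}|x-y|^{-1}\le n/\log^2n$ for every $x\in G$.

**Lemma B.1.** *W.h.p. every light set $G$ has $\operatorname{rk}(G)=|G|$.*

*Proof.* *Step 1.* W.o.p. any $s$ of the vectors $\varphi_{L-2}(x)$, $x\in X$, are independent. This holds for $\varphi_0$ by Assumption 3.1. A neuron of the next layer is active on $s$ given points with probability at least $c$. In the first layer, take a large bias; in later layers, use Slepian's inequality and the nonnegativity of the features. Given this event, the neuron's $s$ values have a density, by induction. So $s$ such neurons give independence, and they exist except with probability $e^{-cn}$. A union bound finishes the step.

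*Step 2.* Condition on $X$ and the first $L-2$ layers. Let $r_x$ be the distance from $x$ to its $s$th nearest neighbor. Put $\delta_x=c_0\min\{r_x,\log^2n/n\}$, with $c_0$ small, and suppose for now that $\min_xn\delta_x\to\infty$. Fix a light set $G$ and a vector $\omega$ with support exactly $G$. We claim that a neuron $z$ of layer $L-1$ satisfies
$$\mathbb P\Big(\sum_x\omega_x\sigma(z(x))\ne0\Big)\ge c\sum_{x\in G}\delta_x.\tag{2}$$

Call $z$ *balanced* if $\sum_{z(x)>0}\omega_x\varphi_{L-2}(x)=0$. Almost surely, the sum in (2) vanishes only if $z$ is balanced.

Call $x\in G$ *isolated* if $|z(y)-z(x)|>2\delta_x$ for every $y\in G$ other than $x$ and its $s-1$ nearest neighbors in $X$. This does not depend on the bias. Lemma A.1 and lightness give
$$\mathbb P(x\text{ isolated},\ |z(x)|<\delta_x)\ge c\delta_x-C\delta_x^2\big(r_x^{-1}+n/\log^2n\big)\ge c\delta_x/2.$$

Fix the weights, and let $x$ be isolated. The biases with $0<|z(x)|<\delta_x$ form two intervals. They cannot both contain a balanced bias. Otherwise, subtraction would give a dependency among at most $s$ feature vectors, including that of $x$, contrary to Step 1. So one of the two intervals is entirely unbalanced, and the two have comparable probability in the w.o.p. range of the bias.

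Finally, a bias lies in the intervals of at most $s$ isolated points, as one sees by considering the point with the largest $\delta_x$. Summing over $x$ proves (2).

*Step 3.* Suppose a light set $G$ is minimally dependent for $V$. Reveal $h_1,\dots,h_n$ in turn. The space of dependencies on $G$ always contains a vector of full support, and its dimension drops fewer than $|G|$ times. By (2) and Chernoff's bound, this has probability at most $\prod_{x\in G}e^{-cn\delta_x}$.

Subsets of light sets are light. The total failure probability is therefore at most $\exp(\sum_xe^{-cn\delta_x})-1$. Since $\mathbb P(r_x\le t)\le(Cmt^k)^s$,
$$\mathbb E\sum_xe^{-cn\delta_x}\le Cm^{s+1}n^{-ks}+o(1)=o(1).$$
This also justifies the supposition in Step 2. ∎

**Proposition B.2.** *W.h.p. the batch and the first $L-1$ layers have the following property. Starting from any $\Gamma_i$ of dimension at most $n^2/\log^{10}n$, the expected number of further independent neurons of layer $L$ needed to reach the zero space is $o(n)$.*

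*Proof.* Put $\gamma=1/(2(s+1)^2)$. W.h.p. all distant pairs satisfy $|x-y|\ge n^{\gamma-1}$, because the failure probability is at most $m(Cmn^{k(\gamma-1)})^{s+1}=o(1)$. Binomial tail bounds also show that w.h.p., for every $j\ge\log n$, the $j$th neighbor of every point is at distance at least $c(j/m)^{1/k}$. As $m^{1/k}\le n^{1-\gamma}$, all $x\in X$ and $Y\subseteq X$ satisfy
$$\sum\nolimits'_{y\in Y}|x-y|^{-2}\le Cn^{2-2\gamma}\log n+Cm^{2/3}|Y|^{1/3}.\tag{3}$$

Let the current space have dimension $\rho>0$. Take $\Gamma'$ and $Y$ from Lemma A.2(b), and $a_{xy}$ from Lemma A.3. Put $q=|Y|\ge c\rho$ and
$$b_{xy}=a_{xy}+\frac{\log^2n}{n|x-y|}.$$
By (3), every $x\in Y$ satisfies
$$\sum\nolimits'_{y\in Y}\frac{b_{xy}}{|x-y|}\le H:=C\log^3n\,\Big(\frac{qn^{1-\gamma}}\rho+\frac{m^{2/3}q^{1/3}}n\Big).$$

Let $z$ be the next neuron, and put $G=Y\cap\mathrm{Sl}(z,w)$ with $w=c_1/H\le n^{-2/3}$. Call $x\in G$ *heavy* if $\sum'_{y\in G}b_{xy}>1$, and let $N$ count the heavy points. By Lemma A.1 and Markov's inequality, $\mathbb E|G|\ge cwq$ and $\mathbb EN\le Cw^2Hq$.

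The other points of $G$ form a light set, so $\operatorname{rk}(G)\ge|G|-N$. Lemma A.3 gives $\dim\Gamma'|_G\ge(|G|-N)/(s+2)$. Lemma A.4 with $J=1$ now yields
$$r(\Gamma',\{z>0\})+r(\Gamma',\{z+w>0\})\ge\frac{|G|}{s+2}-2N.$$
The second rank has expectation at most twice that of the first, up to an error smaller than every power of $1/n$. For small $c_1$, (1) shows that the expected drop in dimension is at least $cwq\ge\Delta(\rho)$, where
$$\frac1{\Delta(\rho)}=C\log^3n\,\Big(\frac{n^{1-\gamma}}\rho+\frac{m^{2/3}}{n\rho^{2/3}}\Big).$$

Since $\Delta$ is increasing, the potential $\sum_{j\le\rho}1/\Delta(j)$ falls by at least one per step in expectation. The expected time to reach zero is at most its initial value, which is bounded by $Cn^{1-\gamma}\log^4n+Cn\log^{-1/3}n=o(n)$. ∎

*Proof of Theorem 1(i).* If $k\le2$ and $m=o(m_*)$, apply Proposition B.2 to $\Gamma_0=\mathbb R^X$.

If $m/m_*\to\infty$, choose $t=o(1/n)$ with $m^{s+1}t^{ks}\to\infty$. There are $ct^{-k}$ disjoint balls of radius $t$, each of measure at least $ct^k$. In a Poisson sample of mean size $m/2$, they independently contain at least $s+1$ points with probability at least $c\min\{1,mt^k\}^{s+1}$. So w.h.p. some ball contains $s+1$ points of $X$.

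Choose such a cluster independently of the network. By Lemma A.1, some neuron separates two of its points with probability $O(nt)+o(1)=o(1)$. For a fixed activation pattern, the parameter gradient is affine in the input, as in Proposition 4.6 of Anonymous (n.d.). The corresponding $n_0+2$ rows of $\mathbf JE_X$ are therefore dependent. ∎

## C SAMPLES OF ORDER $n^2$

Suppose Assumption 3.1 holds with $k\ge3$. Put
$$\Lambda=\lceil\log^{11}n\rceil,\qquad w=n^{-0.9},\qquad\tau=n^{-0.92},\qquad w'=n^{-0.96}.$$
Let $z$ be a neuron of layer $L$, and let $\mathbb E_z$ denote expectation over its parameters. Write $S=\mathrm{Sl}(z,w)$ and $W_j=\mathrm{Sl}(z_{L-1,j},w')$.

**Definition C.1.** *A number $\beta>0$ is* admissible *if*
$$\mathbb E\operatorname{rk}(Y\cap S)\ge\beta n\,\mathbb E|Y|/q-O(n/\Lambda)$$
*uniformly over sample sizes $n^2/\Lambda\le q=O(n^2)$ and random subsets $Y$ of the sample. Here $Y$, the sample and the first $L-1$ layers must be jointly independent of the parameters of $z$.*

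**Proposition C.2.** *If $\beta$ is admissible and $m\le\alpha n^2$ with $\alpha<\beta$, the empirical NTK is w.h.p. invertible.*

*Proof.* Let $\rho(i,q)=\mathbb E\dim\Gamma_i$ for a sample of size $q\le m$. Put $t=\lceil n^2/\Lambda\rceil$ and suppose $q\ge t$. Apply Lemma A.2(a) to $\Gamma_i$ with $\lambda=\Lambda^{-2}$, obtaining $\Gamma'$ and $Y$.

*Adding a neuron.* Apply Lemma A.4 with $J=\Lambda$ and $S^a=\{z+aw>0\}$. The expected number of pairs at distance at most $n^{-3/4}$ is $O(n^{7/4})$. Treating these pairs separately, Lemmas A.1 and A.3 give
$$\mathbb E\big(|G|-\dim\Gamma'|_G\big)\le CJwn^{7/4}+C(Jw)^2n^{3/4}q/\lambda\le n^{0.96}.$$
Each shift of the bias costs at most $Jw\sqrt n$ in total variation, and all ranks are at most $n$. Hence
$$\rho(i,q)-\rho(i+1,q)\ge\beta n\,\mathbb E|Y|/q-O(n/\Lambda).$$

*Deleting points.* Deleting a set $P$ lowers $\dim\Gamma_i$ by $\dim\Gamma_i|_P\le|P\cap Y|+\lambda q$. Taking $P$ uniformly random of size $t$ gives
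$$\rho(i,q)-\rho(i,q-t)\le t\,\mathbb E|Y|/q+\lambda q.$$

Eliminating $\mathbb E|Y|$, with $\pi=\beta n/t$, we obtain
$$\rho(i+1,q)\le(1-\pi)\rho(i,q)+\pi\rho(i,q-t)+O(n/\Lambda).$$
Choose $\epsilon>0$ with $(1-\epsilon)\beta>\alpha$, and let $i_0=\lfloor(1-\epsilon)n\rfloor$. Iterate the inequality, stopping when $q<t$, and use $\rho(i,q)\le q$. By Chernoff's bound,
$$\rho(i_0,m)\le t+m\,\mathbb P\big(t\operatorname{Bin}(i_0,\pi)\le m\big)+O(n^2/\Lambda)=O(n^2/\Lambda).$$
So w.h.p. $\dim\Gamma_{i_0}\le n^2/\log^{10}n$. By Proposition B.2, the remaining neurons w.h.p. remove all dependencies. ∎

To verify admissibility, fix a large constant $M$. Split the sample into blocks of size $m_0=\lceil Mn/w\rceil$, discarding the remainder. A point $x$ of a block $B$ is *good* if
$$\sum_{y\in B\setminus\{x\}}|x-y|^{-5/2}\le C_0m_0.$$
Given $x$, the summands are independent and have bounded moments of order $1.1$. By the von Bahr–Esseen inequality, their centered sum has $1.1$th moment $O(m_0)$. So for a suitable $C_0=C_0(\mu)$, a point fails to be good with probability $O(m_0^{-0.1})$.

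**Lemma C.3.** *Fix a block $B$. With probability $1-O(1/\Lambda)$, every set $G$ of good points of $B\cap S$ has a subset $G'$ with $|G\setminus G'|\le2\operatorname{rk}(G)$ and*
$$\#\{j:W_j\cap G'\ne\emptyset\}\le\operatorname{rk}(G)+|G|/\sqrt{\log n}+n/\Lambda.$$

*Proof.* *Rounding.* Round the biases of layer $L-1$ down to multiples of $\tau$. Let $\bar z_j$ and $\bar z$ be the resulting versions of $z_{L-1,j}$ and $z$. Let $B^+$ be the set of good points of $B$ with $|\bar z|\le2w$, and put $\bar W_j=\{|\bar z_j|\le\tau\}$.

Given the lower layers, $z(x)-\bar z(x)$ is Gaussian with variance at most $2\tau^2$. So w.o.p. $B^+$ contains all good points of $B\cap S$ and lies in $\{|z|\le3w\}$. By Markov's inequality, $|B^+|\le n\Lambda^2$ except with probability $O(1/\Lambda)$.

Good points are at distance at least $cn^{-0.76}$ from each other. Since $n\tau^2n^{0.76}=n^{-0.08}$, Lemma A.1 shows that w.o.p. any two of them lie together in at most $\log n$ of the sets $\bar W_j$.

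Now condition on the sample, the rounded biases, and all other parameters of $z$ and of the first $L-1$ layers. This fixes $B^+$ and the $\bar W_j$, and we assume the last two bounds. The true biases $b_j$ remain independent. W.o.p. each has density at most $2/\tau$ on its rounding cell.

*A fixed choice.* Fix $G\subseteq B^+$ and a set $\mathcal J$ of at most $|G|$ indices, and reveal $b_j$ for $j\in\mathcal J$. Apply Lemma A.2(a), with $\lambda=1/2$, to the vectors in $\mathbb R^G$ orthogonal to $h_j$ for all $j\in\mathcal J$. This gives $\Gamma'$ with support $G'$, where $|G'|\ge|G|-2|\mathcal J|$. Take $a_{xy}$ from Lemma A.3.

For $j\notin\mathcal J$, let $E_j$ be the event that $h_j\perp\Gamma'$ and $W_j$ meets $G'$. These events are independent. The values of $b_j$ at which a point of $G'$ changes activation cut the rounding cell into intervals. On each interval, the functional $\omega\mapsto\sum_x\omega_xh_j(x)$ on $\Gamma'$ is affine in $b_j$. Its slope is $\omega\mapsto\sum_{x\text{ active}}\omega_x$. Up to a null set, $E_j$ can occur only in intervals of zero slope. Let $N_j$ be their number.

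Differences of successive active sets of these intervals give $N_j-1$ disjoint nonempty subsets of $G'\cap\bar W_j$ whose indicators are orthogonal to $\Gamma'$. By Lemma A.3,
$$N_j\le1+\sum_{x\ne y\in G'\cap\bar W_j}a_{xy},\qquad\text{so}\qquad\sum_jN_j\le n+8|G|\log n.$$
Within an interval, $W_j$ can meet $G'$ only if $b_j$ is within $w'$ of the right endpoint. Hence $\sum_j\mathbb P(E_j)\le2(w'/\tau)\sum_jN_j\le n^{0.97}$. With $t=|G|/\sqrt{\log n}+n/\Lambda$, more than $t$ of the events occur with probability at most $(en^{0.97}/t)^t\le n^{-0.02t}$.

*All choices.* For a given size of $G$, there are at most $(e\Lambda^3)^{2N}$ pairs $(G,\mathcal J)$, where $N=\max\{|G|,\lceil n/\Lambda\rceil\}$. The probability above is at most $\exp(-cN\sqrt{\log n})$, so a union bound applies.

Finally, let $\mathcal J$ index a basis of $V|_G$. Every $h_j$ is then orthogonal to $\Gamma'$. So $E_j$ occurs for each $j\notin\mathcal J$ for which $W_j$ meets $G'$. ∎

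We next share the contribution of each $W_j$ among its points. For a fixed bounded Borel function $f\ge0$, put $\nu=m_0ww'$ and
$$I_j=\frac1\nu\sum_{y\in B\cap S\cap W_j}f(y),\qquad u_f(x)=\sum_{j:\,x\in W_j}\frac{f(x)}{\nu(1+I_j)}.$$
For any weight $u$, write $\bar u(x)=\frac{m_0}n\,\mathbb E_z[u(x)\mathbf 1_{x\in S}]$.

**Lemma C.4.** *Let $u$ be a fixed convex combination of weights $u_f$. Suppose that for each fixed $M$, w.o.p. $\bar u(x)\ge\beta$ at every good point. Then every $\beta'\in(0,\beta)$ is admissible.*

*Proof.* By construction, the total weight of $G'\subseteq B\cap S$ is at most the number of $W_j$ that meet it. W.o.p. each point lies in $O(nw')$ of the $W_j$, so $\max u\le C/M$.

Let $Y_B$ be the set of good points of $Y\cap B$, and put $G=Y_B\cap S$. On the event of Lemma C.3,
$$\sum_{x\in G}u(x)\le(1+C/M)\operatorname{rk}(G)+|G|/\sqrt{\log n}+n/\Lambda.$$
The left side is always at most $n$, and $\mathbb E_z|G|\le CMn|Y_B|/m_0$. Therefore
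$$(1+C/M)\,\mathbb E\operatorname{rk}(Y\cap S)\ge(\beta-o(1))\,n\,\mathbb E|Y_B|/m_0-O(n/\Lambda).$$
Average over the blocks. The expected number of points that are discarded or not good is $O(q/\Lambda)$. Then take $M$ large. ∎

To estimate $\bar u_f$, write
$$\bar u_f(x)=\frac{f(x)}{nw'}\sum_j\mathbf 1_{x\in W_j}e_j(x),\qquad e_j(x)=\frac1w\,\mathbb E_z\frac{\mathbf 1_{x\in S}}{1+I_j}.$$
Every random $g\in[0,1]$ satisfies $1/(1+I_j)\ge2g-g^2(1+I_j)$. For $x\in W_j$, this gives
$$e_j(x)\ge\frac{\mathbb E_z[(2g-g^2)\mathbf 1_{x\in S}]}w-\frac1{m_0w'}\sum_{y\in B\cap W_j\setminus\{x\}}f(y)\frac{\mathbb E_z[g^2\mathbf 1_{x,y\in S}]}{w^2}-O(1/\nu).\tag{4}$$

**Lemma C.5.** *There is $c=c(\mu,L)>0$ with the following property. Let $A$ be a fixed Borel set with $\mu(A)\le\epsilon$, where $0<\epsilon\le1$, and let $f=\epsilon^{-1/5}\mathbf 1_A$. Then w.o.p. $\bar u_f(x)\ge c\epsilon^{-1/5}$ at every good $x\in A$.*

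*Proof.* Take $g$ constant. By (4) and Lemma A.1, for $x\in W_j$,
$$e_j(x)\ge\Psi_j:=cg-\frac{Cg^2}{m_0w'}\sum_{y\in B\cap W_j\setminus\{x\}}\frac{f(y)}{|x-y|}.$$
Given the sample and the first $L-2$ layers, the variables $\mathbf 1_{x\in W_j}\max\{\Psi_j,0\}$ are independent and bounded. By Lemma A.1, each has mean at least
$$w'\Big(cg-\frac{Cg^2}{m_0}\sum_{y\in B\setminus\{x\}}f(y)|x-y|^{-2}\Big).$$
W.o.p. $|A\cap B|\le2\epsilon m_0$. Hölder's inequality and the goodness of $x$ then bound the last sum by $Cm_0$. For small $g$, the mean is at least $cw'$. Since $nw'=n^{0.04}$, Chernoff's bound and a union bound finish the proof. ∎

*Proof of Theorem 1(ii).* Take $A=K$ and $\epsilon=1$ in Lemma C.5. Then apply Lemma C.4 and Proposition C.2. If $m>D$, the rows of $\mathbf JE_X$ are dependent. ∎

## D THE RANK FORMULA FOR TWO HIDDEN LAYERS

Assume the hypotheses of Theorem 2. They imply Assumption 3.1, which is all that the lower bounds above use.

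### D.1 LOCAL TIME OF THE CROSSING

For a bounded Lipschitz functional $\Phi$ of $(Z_1,Z_2)$, let $\langle\Phi\rangle_x$ be its expectation given that both fields vanish at $x$, multiplied by the density of these two values at zero. Define $\langle\Phi\rangle_{x,y}$ similarly, conditioning at both $x$ and $y$. For bounded Borel $f$, define the *local time*
$$T(f)=\lim_{\delta\to0}\delta^{-2}\int_{\mathrm{Sl}(Z_1,\delta)\cap\mathrm{Sl}(Z_2,\delta)}f\,d\mu.$$

Letting $n\to\infty$ in Lemma A.1 bounds the density of the four values at $x,y$ by $C|x-y|^{-2}$. This is integrable because $k\ge3$. By dominated convergence of the mixed second moments, the limit exists in $L^2$, and
$$\mathbb E[\Phi\,T(f)]=\int f\langle\Phi\rangle_x\,d\mu,\qquad\mathbb E[\Phi\,T(f)T(f')]=\iint f(x)f'(y)\langle\Phi\rangle_{x,y}\,d\mu\,d\mu.\tag{5}$$
The map $T$ is linear and positive. For compact $A$, we have $T(\mathbf 1_A)=0$ unless the fields have a common zero in $A$.

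Both cases of Theorem 2 have a rotational symmetry. When $n_0=k$, identify $x$ with $(x,1)/|(x,1)|\in S^k$, divide both fields by $|(x,1)|$, and extend them to the whole sphere by the same covariance formulas. When $n_0=k+1$, restrict them to $S^k$. In both cases, the resulting fields have rotation-invariant laws.

Let $T_0$ be their local time with respect to the uniform measure on $S^k$. By (5), $T(f)=T_0(\varrho f)$, where $\varrho$ is within constant factors of the density of $\mu$ on $S^k$.

**Lemma D.1.** *Let $O\subseteq S^k$ be an open cap. Almost surely, if the fields have a common zero in $O$, then $T_0(\mathbf 1_O)>0$.*

*Proof.* The mean-square gradient of $Z_2$ has increments of variance $O(|x-y|)$. By Kolmogorov's criterion, $Z_2$ has $C^1$ paths. By rotation invariance, $Z_2$ is the sum of its spherical average, a nondegenerate Gaussian constant, and an independent field. Condition on that field and on $Z_1$.

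Almost surely, $O\cap\{Z_1=0\}$ is empty or is a connected open piece of a $(k-1)$-sphere along which $\nabla Z_1\ne0$. The infimum and supremum of $Z_2$ on this piece are almost surely nonzero. So if $Z_2$ has a zero there, it changes sign along one of a fixed countable family of smooth arcs in the piece.

By Sard's theorem in one variable, zero is almost surely a regular value on every such arc. Hence $(Z_1,Z_2)$ is a submersion at some common zero in $O$. The ratios defining $T_0(\mathbf 1_O)$ then have positive lower limit. ∎

**Lemma D.2.** *For $\alpha,\epsilon>0$, there is $\delta>0$ such that every Borel set $A\subseteq K$ satisfies*
$$\mathbb P(T(\mathbf 1_A)>\delta)+\alpha\mu(K\setminus A)\ge R(\alpha)-\epsilon.$$

*Proof.* We allow errors $O(\epsilon)$. Remove from $A$ the points where the density of $\mu$ is below $\epsilon$. This costs at most $\epsilon$ in measure and gives $T(\mathbf 1_A)\ge c\epsilon T_0(\mathbf 1_A)$. It therefore suffices to prove the statement for $T_0$.

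Let $U$ be a random rotation with a continuous density concentrated near the identity, and put $\chi=\mathbb E_U\mathbf 1_{UA}$. Rotations act continuously on $L^1$, so we can arrange that $|\int\chi\,d\mu-\mu(A)|\le\epsilon$ for all $A$. The functions $\chi$ are equicontinuous. Cover $S^k$ by finitely many open caps on each of which every $\chi$ varies by at most $\epsilon$.

By Lemma D.1, there is $\delta'>0$ such that, with probability at least $1-\epsilon$, every one of these caps $O$ containing a common zero has $T_0(\mathbf 1_O)>\delta'$. Work on this event. Let $\chi^*$ be the maximum of $\chi$ over the common zeros, or zero if there are none. If $O$ contains a maximizer, then
$$\mathbb E_UT_0(\mathbf 1_{UA\cap O})=T_0(\chi\mathbf 1_O)\ge(\chi^*-\epsilon)T_0(\mathbf 1_O).$$
Hence $\mathbb P_U(T_0(\mathbf 1_{UA})>\epsilon\delta')\ge\chi^*-2\epsilon$. Averaging over the fields and using invariance,
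$$\mathbb P(T_0(\mathbf 1_A)>\epsilon\delta')\ge\mathbb E\chi^*-3\epsilon\ge\int_0^1p(K\cap\{\chi\ge t\})\,dt-3\epsilon.$$
Also $\mu(K\setminus A)\ge\int_0^1\mu(\chi<t)\,dt-\epsilon$. Apply the definition of $R$ at each $t$. ∎

For bounded $f\ge0$, let $Q_f$ be the density with respect to $\mu$ of the measure
$$A\mapsto\mathbb E\frac{T(f\mathbf 1_A)}{1+T(f)}.$$
In particular,
$$\int_AQ_f\,d\mu\le p(A)\quad\text{for compact }A.\tag{6}$$

**Lemma D.3.** *For $\alpha,\epsilon>0$, there is a bounded $f\ge0$ with $\int\min\{Q_f,\alpha\}\,d\mu\ge R(\alpha)-\epsilon$.*

*Proof.* Let $N$ be a large integer. Over $0\le\psi\le N^2+N$, minimize
$$\mathbb E\log(1+T(e^\psi))-\alpha\int\psi\,d\mu.$$
This functional is convex by Hölder's inequality, and continuous on a closed bounded convex subset of $L^2(\mu)$. So it has a minimizer. With $f=e^\psi$, its gradient is $Q_f-\alpha$. Thus, almost everywhere, $Q_f\ge\alpha$ where $\psi<N^2+N$, and $Q_f\le\alpha$ where $\psi>0$.

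Choose $t\in\{N,2N,\dots,N^2\}$ so that $A=\{\psi>t\}$ and $A'=\{\psi>t+N\}$ satisfy $\mu(A\setminus A')\le1/N$. Then
$$\int\min\{Q_f,\alpha\}\,d\mu=\alpha\mu(K\setminus A)+\mathbb E\frac{T(f\mathbf 1_A)}{1+T(f)}.$$
On the event $T(\mathbf 1_{A'})>\delta$, the last ratio is at least $1-(1+T(1))/(e^N\delta)$. Apply Lemma D.2 to $A'$ with error $\epsilon/2$, and take $N$ large. ∎

### D.2 PASSAGE TO FINITE WIDTH

For a Lipschitz functional $g:L^2(\mu)^2\to[0,1]$, put
$$Q_{f,g}(x)=f(x)\Big(\langle2g-g^2\rangle_x-\int f(y)\langle g^2\rangle_{x,y}\,d\mu(y)\Big).$$
By (5),
$$\|Q_f-Q_{f,g}\|_{L^1(\mu)}\le\mathbb E\Big[T(f)(1+T(f))\Big(g-\frac1{1+T(f)}\Big)^2\Big].\tag{7}$$
Such functionals approximate $1/(1+T(f))$ in probability, and $T(f)\in L^2$. So the right side can be made arbitrarily small.

**Lemma D.4.** *For fixed $f,g,M$ and $\epsilon>0$, w.o.p. $\bar u_f(x)\ge Q_{f,g}(x)-\epsilon$ at every good point.*

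*Proof.* Use (4) with $g=g(z_{1,j},z)$, and fix a small $t>0$. Bound the terms with $|x-y|<t$ as in Lemma C.5. Since $x$ is good, they contribute $O(t^{1/2})$ to the normalized mean below.

Given the first layer, $z$ is Gaussian with covariance $\frac2n(1+\sum_jh_j(x)h_j(y))$. By Bernstein's inequality and a finite net, this is w.o.p. uniformly within any prescribed distance of the covariance of $Z_2$.

Condition $z$ on values in $(-w,0]$ at $x$, or at $x$ and $y$ with $|x-y|\ge t$. By Gaussian regression, the density of these values and the conditional mean and covariance converge uniformly to those of $Z_2$ conditioned to vanish. Uniform convergence of means and covariance kernels gives weak convergence of Gaussian measures on $L^2(\mu)$. By compactness, it is uniform in $x,y$.

Since $g$ is Lipschitz, we may therefore replace each remaining normalized expectation in (4) by its limit, with error at most $t$, uniformly in $z_{1,j}$. This gives a lower bound $\Psi_j\le C$ for $e_j(x)$ that depends only on the sample and on neuron $j$. Conditioning $z_{1,j}$ in the same way,
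$$\frac{\mathbb E[\mathbf 1_{x\in W_j}\Psi_j\mid X]}{w'}\ge\langle2g-g^2\rangle_x-\frac1{m_0}\sum_{y\in B,\ |x-y|\ge t}f(y)\langle g^2\rangle_{x,y}-O(t^{1/2}).$$
Given $x$, the summands are bounded, nonnegative and independent. By Hoeffding's inequality, their average is w.o.p. at most $\int f(y)\langle g^2\rangle_{x,y}\,d\mu(y)+t$. Apply Chernoff's bound over $j$ as in Lemma C.5, and take $t$ small. ∎

### D.3 PROOF OF THEOREM 2

*Upper bound.* Fix a compact $A\subseteq K$, and cover it by finitely many disjoint cubes of diameter $\delta$ that meet it. Call $(i,j)$ *close* if $z_{2,i}$ and $z_{1,j}$ both have zeros within distance $\delta$ of one point of $A$.

If $(i,j)$ is not close, one of the two neurons has constant sign on each cube $P$. On $A$, the column $\mathbf 1_{S_i}h_j$ then lies in the span of the functions $\mathbf 1_Ph_j$ and $\mathbf 1_{P\cap S_i}v$, with $v$ affine. Over all $i,j,P$, these span $O_\delta(n)$ dimensions. The Jacobian has only $O(n)$ other columns. Hence
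$$\operatorname{rank}(\mathbf JE_X)\le\#\{\text{close pairs}\}+|X\setminus A|+O_\delta(n).$$

The empirical laws of $(z_{1,j})_j$ and $(z_{2,i})_i$ converge in probability to the laws of $Z_1$ and $Z_2$, as continuous functions on a large ball. For the second layer, this follows from conditional independence, convergence of covariances and Kolmogorov's tightness criterion. Closeness is a closed condition, and its probability for $(Z_1,Z_2)$ decreases to $p(A)$ as $\delta\to0$. Thus, for every $\epsilon>0$, w.h.p. $\operatorname{rank}(\mathbf JE_X)\le(R(\alpha)+\epsilon)n^2$.

In particular, the kernel is w.h.p. singular when $\alpha>\alpha_*$. Appendix C gives invertibility for small $\alpha$, so $\alpha_*>0$. Also $\alpha_*\le p(K)<1$, because $Z_1$ has no zero in $K$ with positive probability.

*Invertibility.* Let $\alpha<\beta<\alpha_*$, so that $R(\beta)=\beta$. By Lemma D.3 and (7), there are $f,g$ with
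$$\int\min\{Q_{f,g},\beta\}\,d\mu\ge\beta-2\epsilon^2.$$
The set $A=\{Q_{f,g}<\beta-2\epsilon\}$ then has measure at most $\epsilon$. Put $f_0=\epsilon^{-1/5}\mathbf 1_A$ and
$$u=(1-\eta)u_f+\eta u_{f_0},\qquad\eta=C\beta\epsilon^{1/5}.$$
By Lemma D.4 outside $A$ and Lemma C.5 on $A$, w.o.p. $\bar u\ge(1-\eta)(\beta-3\epsilon)$ at every good point. For small $\epsilon$, this exceeds $\alpha$. Lemma C.4 and Proposition C.2 give invertibility.

*Lower bound on the rank.* Let $\alpha>0$, take $f$ from Lemma D.3 with $\epsilon<R(\alpha)$, and put
$$\alpha'=\int\min\{Q_f,\alpha\}\,d\mu\ge R(\alpha)-\epsilon.$$
Keep each data point $x$ independently with probability $(1-\epsilon)\min\{Q_f(x),\alpha\}/\alpha$. This leaves $((1-\epsilon)\alpha'+o(1))n^2$ points w.h.p. Given their number, they are independent with law $\mu'=\min\{Q_f,\alpha\}\,\mu/\alpha'$.

The measure $\mu'$ has a bounded density, and by (6) its threshold is at least $\alpha'$. The invertibility statement, applied to $\mu'$, shows that the retained rows are w.h.p. independent. Letting $\epsilon\to0$ completes the proof. ∎
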